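# On the Limits of Four-Outcome Comparisons in Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what can be learned about a $d$-objective reward from an expert who labels trajectory pairs as better, worse, indifferent, or incomparable. Drago et al. (2026) analyzed one model of such an expert. They conjectured that four outcomes limit the number of objectives for which the reward or the Pareto front can be identified. We locate this limit by optimizing over the model itself. No symmetric model of Bradley-Terry type identifies every reward up to relabeling when $d\ge3$. Among all symmetric models that are smooth along rays, the optimal number of comparisons for accuracy $\varepsilon$ is $\Theta(\varepsilon^{-2\lceil d/2\rceil})$, even with adaptive queries. The Pareto front has no such limit: a simple model recovers all of it offline from $\widetilde O(d^5k^2\varepsilon^{-3})$ comparisons with $k$ features, without separation assumptions. For every $d\ge3$, the exponent $3$ is optimal among symmetric, piecewise smooth models of Bradley-Terry type.

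## 1 Introduction

Preference-based reinforcement learning replaces a hand-designed reward with comparisons between trajectories. A *rationality model* specifies how the labels depend on the reward. With one objective, the standard choice is the Bradley-Terry model (BT; Bradley and Terry, 1952), whose label probabilities determine all utility differences.

With $d$ conflicting objectives, neither trajectory need be better. Drago et al. (2026) introduced *comparison-based reinforcement learning*, in which the expert may also report indifference or incomparability. Their *multi-objective Bradley-Terry* (MOBT) model identifies the reward up to relabeling for $d=2$, once its conflict sensitivity is known. For $d\ge3$, it leaves a continuum of rotations unresolved. The resulting policies are then only guaranteed to cover part of the Pareto front. They conjecture that the obstacle is the feedback itself, so that no four-outcome model does well beyond some number of objectives.

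Deciding this requires lower bounds that hold for whole classes of models. We prove such bounds and construct models that attain them. The answer, shown in Table 1, differs for the reward and for the front. Appendix A discusses related work.

| Target | Class of symmetric models | $d\le2$ | $d\ge3$ |
|---|---|---|---|
| Reward | BT-type | $\varepsilon^{-2}$ | not identifiable |
| Reward | smooth along rays | $\varepsilon^{-2}$ | $\varepsilon^{-2\lceil d/2\rceil}$ |
| Pareto front, offline | piecewise smooth BT-type | $\varepsilon^{-2}$ | $\varepsilon^{-3}$, up to a logarithm |

*Table 1: Worst-case number of comparisons under the best model of each class, for fixed $d$ and $k\ge2$ features.*

**Original Contributions.**

- In Section 3.1, we show that every symmetric model that is smooth along rays nearly confuses some reward with its negation. The confusion is exact for BT-type models with $d\ge3$ (Theorem 1). We match the lower bound with a model that meets all the desiderata of Drago et al. (Theorem 2).
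- In Section 3.2, we recover the whole Pareto front at rate $\widetilde O(N^{-1/3})$ for every $d$, with polynomial dependence on the dimensions (Theorem 3). We then show that this rate is optimal (Theorem 4).

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $\mathbb B$ for the Euclidean unit ball of $\mathbb R^k$, and $\mathcal U$ for the uniform law on the unit sphere. Vector inequalities are entrywise. A vector has *mixed signs* if it has a positive and a negative entry. The rows of a matrix $M$ are $m_1,\dots,m_d$.

## 2 Framework for Comparisons

In this section, we recall the setting of Drago et al. (2026), define the model classes, and state the two learning goals.

**Comparison Data.** A trajectory $\tau$ has known features $\phi(\tau)\in\mathbb R^k$ and utility $M\phi(\tau)\in\mathbb R^d$. The unknown matrix lies in
$$\mathcal M=\{M\in\mathbb R^{d\times k}:\|m_i\|_2\le1\text{ for all }i\}.$$
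A pair is described by its feature difference $x=\phi(\tau)-\phi(\tau')\in\mathbb B$. Its label $c\in\{\succ,\prec,\sim,\parallel\}$ denotes direct preference, inverse preference, indifference, or incomparability. The label is drawn from $f(\cdot\,|\,\delta)$, where $\delta=Mx$.

An *offline* learner receives $N$ independent pairs from a design $Q$. An *adaptive* learner chooses each $x\in\mathbb B$ after seeing the earlier labels.

**Rationality Models.** Throughout, $f$ is known to the learner, continuous, and strictly positive. We write $\omega>0$ for the minimum of $f(c\,|\,\delta)$ over all $c$ and all $\|\delta\|_\infty\le1$.

**Definition 1 (Desiderata; Drago et al., 2026).** A model is *symmetric* if replacing $\delta$ by $-\delta$ exchanges the probabilities of $\succ$ and $\prec$ and preserves the other two. It is *compliant* if, in addition:

1. the limit of $f$ has the unique mode $\sim$ at the origin, $\succ$ along the ray through $\mathbf 1$, and $\parallel$ along each ray through a mixed-sign vector of $\{-1,1\}^d$;
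2. $\succ$ is strictly more likely than both $\prec$ and $\parallel$ whenever $\delta\ge0$ and $\delta\ne0$.

Of these desiderata, our lower bounds use only symmetry. Our constructions are fully compliant. They are also *anonymous*, meaning invariant under permutations of the objectives.

**Definition 2 (Model Classes).**

- A model is *ray-smooth* if all derivatives of $t\mapsto f(\cdot\,|\,t\delta)$ exist on $[0,1]$, one-sidedly at the endpoints, and are jointly continuous in $(t,\delta)$.
- A model is *BT-type* if $f(c\,|\,\delta)\propto\exp(\beta_c+g_c(\delta))$, where each $g_c$ is continuous and $g_c(t\delta)=tg_c(\delta)$ for $t\ge0$.
- A BT-type model is *piecewise smooth* if the $g_c$ are Lipschitz and finitely many hyperplanes through the origin cut $\mathbb R^d$ into open chambers with the following property. On each chamber, each $g_c$ extends to a $C^2$ function on an open set containing the chamber and the relative interiors of its facets.

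Every BT-type model is ray-smooth, as is every $C^\infty$ model. MOBT is the softmax of the scores $\pm\mathbf 1^\top\delta/2$, $\alpha$, and $\gamma\sqrt d\,\mathrm{std}(\delta)+\beta$. It is piecewise smooth for $d\ge3$, with the hyperplanes $\delta_i=\delta_j$.

**Learning Goals.** We measure reward error up to relabeling:
$$\mathrm{dist}(M,M')=\min_{\sigma\in S_d}\max_{i\in[d]}\|m_i-m'_{\sigma(i)}\|_2 .$$
For a policy $\pi$ in a known Markov decision process (MDP), let $\psi(\pi)$ be its expected feature vector. We assume that these vectors form a compact set of diameter at most $1$.

**Definition 3 ($\varepsilon$-Front).** A set of policies $\widehat\Pi$ is an *$\varepsilon$-front* for $M$ if both conditions hold:

- *Optimality.* There are no $\pi\in\widehat\Pi$ and policy $\pi'$ with $M(\psi(\pi')-\psi(\pi))>\varepsilon\mathbf 1$.
- *Coverage.* For every policy $\pi_0$, some $\pi\in\widehat\Pi$ has $M(\psi(\pi)-\psi(\pi_0))\ge-\varepsilon\mathbf 1$.

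The first condition is the $\varepsilon$-Pareto optimality used by Drago et al. The second requires that no part of the front be missed.

## 3 Limits of Four-Outcome Feedback

In this section, we give matching bounds for the reward and then for the front. The proofs are in Appendix B.

### 3.1 Recovering the Reward

Under symmetry, only one number distinguishes $\delta$ from $-\delta$, namely the *lean*
$$\ell(\delta)=f(\succ|\,\delta)-f(\prec|\,\delta).$$
An unordered list of $d$ utilities, however, can differ from its negation in $\lceil d/2\rceil$ independent ways. Each order of the Taylor expansion of $\ell$ along rays can detect only one of them.

**Theorem 1 (Reversal Lower Bound).** *Let $d,k\ge1$ and $r=\lceil d/2\rceil$. There is $\zeta>0$, depending only on $d$, such that the following holds for every symmetric ray-smooth model $f$. Let $K>0$ bound $|\partial_t^r\ell(t\delta)|/r!$ for $t\in[0,1]$ and $\|\delta\|_\infty\le1$.*

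*(i) Let $0<\varepsilon\le\zeta/3$. Suppose an adaptive learner uses $N$ comparisons and, for every $M\in\mathcal M$, achieves $\mathrm{dist}(\widehat M,M)\le\varepsilon$ with probability at least $3/4$. Then*
$$N\ \ge\ \frac{\omega}{2K^2}\Big(\frac{\zeta}{3\varepsilon}\Big)^{2\lceil d/2\rceil}.$$

*(ii) If $f$ is BT-type and $d\ge3$, some $M\in\mathcal M$ has $\mathrm{dist}(M,-M)\ge\zeta$ and $f(\cdot\,|\,Mx)=f(\cdot\,|-Mx)$ for every $x\in\mathbb R^k$.*

*For anonymous models, both statements hold with $\zeta=2/d$.*

Part (ii) proves the conjecture for the reward within the class that contains MOBT. The largest identifiable number of objectives is two, so no change of scores within this class extends the relabeling guarantee of Drago et al. to $d=3$.

Part (i) gives the cost of leaving this class. For example, an anonymous model with $K\le C^r$ for some $C\ge1$ needs at least $\omega2^{d-1}$ comparisons at accuracy $1/(3Cd)$.

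We now show that the exponent is exact. Sort the entries as $\delta_{(1)}\ge\dots\ge\delta_{(d)}$ and define, for $j\in[r]$,
$$p_j=\tfrac12\big(\delta_{(j)}+\delta_{(d+1-j)}\big),\qquad q_j=\tfrac12\big(\delta_{(j)}-\delta_{(d+1-j)}\big).$$
Fix $\alpha>0>\beta$ and a smooth $\vartheta:[0,\infty)\to[0,\infty)$ with $\vartheta(s)=s$ on $[0,1]$ and $\vartheta=0$ on $[2,\infty)$.

**Definition 4 (Order-Statistic Model).** This model is the softmax of the scores
$$h_\succ=-h_\prec=p_1+\sum_{j=2}^r\vartheta(q_1)^{j-1}p_j,\qquad h_\sim=\alpha-\sum_{j=2}^r\vartheta(q_1)^{j-1}q_j,\qquad h_\parallel=q_1+\beta .$$

**Theorem 2 (Matching Upper Bound).** *For all $d,k\ge1$, the order-statistic model is compliant, anonymous, and ray-smooth. There is a fixed set of $r(d^2(k-1)+1)$ feature differences in $\frac12\mathbb B$ with the following property. For all $\varepsilon,\eta\in(0,1)$ and $M\in\mathcal M$,*
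$$C\,\varepsilon^{-2\lceil d/2\rceil}\log(2/\eta)$$
*non-adaptive comparisons on this set yield $\mathrm{dist}(\widehat M,M)\le\varepsilon$ with probability at least $1-\eta$. The constant $C$ depends only on $d,k,\alpha,\beta$.*

For $d\le2$ this model is BT-type, and for $d=2$ it is MOBT with $\gamma=1/\sqrt2$.

### 3.2 Recovering the Pareto Front

If $\mathrm{dist}(\widehat M,M)\le\varepsilon$, the Pareto set of $\widehat M$ is an $\varepsilon$-front for $M$. For $d\le2$, Theorem 2 therefore gives the order $\varepsilon^{-2}$, which is already needed to distinguish the rewards $\pm C\varepsilon\mathbf 1e_1^\top$.

For larger $d$, estimating the reward is needlessly expensive. It suffices to estimate the *shortfall*
$$V_M(x)=\sum_{i=1}^d\max\{0,-m_i^\top x\},$$
the total loss on the objectives that get worse. The next model exposes this quantity.

**Definition 5 (Shortfall Model).** For $\alpha>0>\beta$, this model is the softmax of the scores
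$$h_\succ=-h_\prec=\mathbf 1^\top\delta/d,\qquad h_\sim=\alpha,\qquad h_\parallel=\|\delta\|_1/d+\beta .$$

It is an anonymous, piecewise smooth BT-type model, with $\omega\ge e^{\beta-\alpha-2}/4$ for every $d$. Moreover,
$$\log\frac{f(\parallel|\,Mx)}{f(\succ|\,Mx)}=\beta+\frac2dV_M(x).\tag{1}$$

Let $\widehat M$ maximize the likelihood over $\mathcal M$. For each reference policy $\pi_0$, choose
$$\pi^\dagger(\pi_0)\in\arg\max_\pi\Big\{\mathbf 1^\top\widehat M\psi(\pi)\ :\ V_{\widehat M}\big(\psi(\pi)-\psi(\pi_0)\big)\le\varepsilon/2\Big\},\tag{2}$$
and let $\widehat\Pi$ be the set of these policies.

We say that $Q$ has *coverage* $\lambda>0$ if $\mathbb E_QF^2\ge\lambda\,\mathbb E_{\mathcal U}F^2$ for every continuous $F$ that is positively homogeneous of degree one. The uniform law on the sphere of radius $1/2$ has coverage $1/4$.

**Theorem 3 (Recovery of the Whole Front).** *For all $d,k\ge1$, the shortfall model is compliant. Let $M\in\mathcal M$ and $\eta\in(0,1)$, and draw $N$ comparisons from a design with coverage $\lambda$. Set*
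$$\varepsilon=30\left(\frac{d^4k\,\big(1+dk\log(3N)+\log(1/\eta)\big)}{\lambda\,\omega\,N}\right)^{1/3}.$$
*With probability at least $1-\eta$, the set $\widehat\Pi$ is an $\varepsilon$-front for $M$, simultaneously in all MDPs over these features.*

The end-to-end guarantee of Drago et al. for MOBT treats $d\in\{2,3\}$, gives optimality without coverage, and has statistical rate $N^{-1/4}$. It also degrades as the conflict component of $M$ approaches lower rank. Theorem 3 uses a different model and a richer design, and it places no further condition on $M$. In particular, it applies to the rewards that Theorem 1(ii) shows to be unidentifiable.

The next result shows that the exponent cannot be improved.

**Theorem 4 (Front Lower Bound).** *Let $k\ge2$ and let $f$ be symmetric. Consider two cases:*

*(i) $d\ge3$ and $f$ is a piecewise smooth BT-type model. Set $\nu=3$.*

*(ii) $d\ge4$, $f$ is Lipschitz on $[-1,1]^d$, and $(t,\delta)\mapsto f(\cdot\,|\,t\delta)$ is $C^\infty$ on $[0,1]\times U$ for some nonempty open set $U$ of mixed-sign vectors. Set $\nu=3-1/(2\lceil d/3\rceil-1)$.*

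*There are $c,\varepsilon_0>0$, depending only on $f$, with the following property. For every $\varepsilon\le\varepsilon_0$ and every design $Q$ on $\frac12\mathbb B$, there is a one-step MDP, whose feature differences include $\frac12\mathbb B$, in which any offline learner that returns an $\varepsilon$-front with probability at least $3/4$ for every $M\in\mathcal M$ needs*
$$N\ge c\,\varepsilon^{-\nu}.$$
*For $d\ge4$, a single MDP works for all designs: the one with action set $\frac12\mathbb B$.*

Case (i) matches Theorem 3 up to a logarithm. Case (ii) shows that, even among these more general models, no exponent below $3$ is achievable for all $d$.

## 4 Discussion and Open Challenges

**Identifiability.** Four outcomes allow uniform reward recovery at rate $N^{-1/2}$ exactly when $d\le2$, within the symmetric ray-smooth class. Dropping symmetry changes the constant in the exponent of our bound but not its linear growth. The odd map $f(\cdot\,|\,\delta)-f(\cdot\,|-\delta)$ has three free coordinates, so the proof of Theorem 1 then gives $\Omega(\varepsilon^{-2\lceil d/6\rceil})$.

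**Scope.** The lower bounds are worst-case statements, and their hard instances have proportional or nearly proportional objectives. They do not exclude faster rates for well-conditioned rewards, or for models that violate our smoothness conditions. The upper bounds assume that the expert follows the stated model.

**Open Challenges.** Outside the BT-type class, the optimal front exponent for a fixed $d\ge4$ lies between the value in Theorem 4(ii) and $3$. We have not optimized the factor $d^5k^2$, and we do not give an efficient algorithm for the likelihood maximization in Theorem 3.

## Appendix A: Extended Related Works

**Comparisons with Several Objectives.** The setting, the desiderata, and the conjecture are due to Drago et al. (2026), whose identifiability results concern MOBT alone. Flanigan and Si (2026) also use four responses. They sum the positive and negative evidence across objectives separately, as our shortfall does. In their learning experiments, each objective is a known feature and its weight is learned. Pareto identification in bandits (Auer et al., 2016; Xue et al., 2026) assumes numerical observations of the objectives. Our coverage condition is the additive form of that of Papadimitriou and Yannakakis (2000).

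**Rates for Unordered Parameters.** Rates that worsen with the number of components are well known for mixtures, where they follow from moment matching (Heinrich and Kahn, 2018; Wu and Yang, 2020). Here the model is arbitrary, so there are no prescribed moments to match. We instead use the Borsuk-Ulam theorem, a classical source of lower bounds for continuous encodings (DeVore et al., 1989; Wagstaff et al., 2022). Recovering a point set from its sorted projections is also a known technique (Matoušek et al., 2008; Dym et al., 2025). The last step in the proof of Theorem 2 is a version of it.

**From Average to Uniform Error.** For support functions of general convex bodies in $\mathbb R^k$, uniform error is controlled by $L^2$ error to the power $2/(k+1)$ (Vitale, 1985). That would give a front rate that worsens with $k$. Lemma 1 obtains the power $2/3$ for sums of few ridge functions. It combines the classical Nikol'skii argument for band-limited functions with the fact that the spectrum of a ridge function lies on a line.

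## Appendix B: Omitted Proofs

Both lower bounds use the two-point method (Tsybakov, 2009). Suppose a learner succeeds with probability $3/4$ under each of two rewards, and no output is correct for both. Then the two laws of the data are at total variation distance at least $1/2$. By Pinsker's inequality, their Kullback-Leibler (KL) divergence is at least $1/2$.

### Proof of Theorem 1

The Borsuk-Ulam theorem states that a continuous odd map from the unit sphere of an $r$-dimensional normed space to $\mathbb R^{r-1}$ has a zero (Matoušek, 2003). Define $\ell_j(a)=\partial_t^j\ell(ta)|_{t=0^+}$. By symmetry and ray-smoothness, each $\ell_j$ is odd and continuous, and $\ell_0=0$.

**A Nearly Reversible Vector.** We construct $a\in[-1,1]^d$ with
$$\ell_1(a)=\dots=\ell_{r-1}(a)=0,\qquad\min_P\|a+Pa\|_\infty\ge\zeta,\tag{3}$$
where $P$ ranges over permutation matrices.

The dimension of $\ker(I+P)$ is the number of even-length cycles of $P$, which is at most $\lfloor d/2\rfloor=d-r$. Hence a generic $r$-dimensional subspace $E$ meets each of these finitely many kernels only at $0$. Fix such an $E$. Let $\zeta>0$ be the minimum of $\min_P\|a+Pa\|_\infty$ over $\{a\in E:\|a\|_\infty=1\}$. Applying Borsuk-Ulam to $(\ell_1,\dots,\ell_{r-1})$ on this sphere gives (3).

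For anonymous $f$, we use another sphere. For $u\in\mathbb R^r$ with $\|u\|_\infty=1/d$, let
$$a(u)_j=\frac{d+1-2j}{d}+u_{\min\{j,\,d+1-j\}},\qquad j\in[d].$$
This vector is non-increasing and lies in $[-1,1]^d$. Moreover, $a(-u)$ is $-a(u)$ written in reverse order. By anonymity, $u\mapsto\ell_j(a(u))$ is odd, so Borsuk-Ulam applies again. Sorted matching is optimal on the line, so
$$\min_P\|a(u)+Pa(u)\|_\infty=\|a(u)-a(-u)\|_\infty=2/d .$$

**Part (i).** By (3), Taylor's theorem, and oddness, $|\ell(ta)|\le K|t|^r$ for $|t|\le1$. Let $s=3\varepsilon/\zeta\le1$ and $M=s\,ae_1^\top$. Then $\pm M\in\mathcal M$ and $\mathrm{dist}(M,-M)\ge3\varepsilon$, so no output is correct for both.

For any $x\in\mathbb B$, the two label laws differ by exchanging $\succ$ and $\prec$. Their KL divergence is therefore
$$\ell(Mx)\log\frac{f(\succ|\,Mx)}{f(\prec|\,Mx)}\le\frac{\ell(Mx)^2}{\omega}\le\frac{K^2s^{2r}}{\omega}.$$
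This holds for every query, so the chain rule bounds the divergence between the transcripts by $NK^2s^{2r}/\omega$. The two-point method gives the claim.

**Part (ii).** Symmetry at the origin gives $\beta_\succ=\beta_\prec$. Hence $\ell_1(a)=f(\succ|\,0)\,(g_\succ(a)-g_\prec(a))$. Since $r\ge2$, (3) gives $g_\succ(a)=g_\prec(a)$. Homogeneity and oddness then give $\ell(ta)=0$ for all real $t$. Take $M=ae_1^\top$. ∎

### Proof of Theorem 2

**Compliance.** Each $p_j$ is odd and each $q_j$ is even. All are continuous, permutation invariant, and positively homogeneous. This gives symmetry, anonymity, and ray-smoothness.

In the order $(\succ,\prec,\sim,\parallel)$, the scores are $(0,0,\alpha,\beta)$ at the origin and $(t,-t,\alpha,\beta)$ at $t\mathbf 1$. At $t$ times a mixed-sign vector of $\{-1,1\}^d$, with $t\ge2$, they are $(0,0,\alpha,t+\beta)$. This gives the required limits. If $\delta\ge0$ and $\delta\ne0$, then $h_\succ\ge p_1>0$ and $p_1\ge q_1>h_\parallel$, which gives the second desideratum.

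**Estimator.** Let $D=d^2(k-1)+1$. Fix $x_1,\dots,x_D$ of norm $1/2$, any $k$ of which are linearly independent. For $\xi\in(0,1)$, query each $(i/r)x_l$, with $i\in[r]$ and $l\in[D]$, exactly $\lceil\log(8rD/\eta)/(2\xi^2)\rceil$ times.

By Hoeffding's inequality, with probability at least $1-\eta$ all label frequencies are within $\xi$ of their means. On this event, return any $\widehat M\in\mathcal M$ whose label probabilities are within $\xi$ of the frequencies. Since
$$h_c=\log f(c\,|\,\delta)-\tfrac12\log\big(f(\succ|\,\delta)f(\prec|\,\delta)\big),$$
the scores under $M$ and $\widehat M$ differ by at most $4\xi/\omega$ at every query. Below, $C$ denotes constants depending only on $d,k,\alpha,\beta$.

**Recovering Sorted Utilities.** Fix $l$. Let $p_j,q_j$ correspond to $\delta=Mx_l$, and let $p_j',q_j'$ correspond to $\widehat Mx_l$. For $t\in[0,1]$,
$$h_\succ(t\delta)=\sum_{j=1}^rt^jq_1^{j-1}p_j,\qquad h_\sim(t\delta)=\alpha-\sum_{j=2}^rt^jq_1^{j-1}q_j,\qquad h_\parallel(t\delta)=tq_1+\beta .$$
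By interpolation at $t=1/r,\dots,1$, the coefficients of these polynomials differ from their primed versions by at most $C\xi$. In particular, $|p_1-p_1'|$ and $|q_1-q_1'|$ are at most $C\xi$.

Let $\Delta=\max_j\max\{|p_j-p_j'|,|q_j-q_j'|\}$. All these statistics lie in $[-1,1]$, so the coefficient bounds give
$$q_1^{r-1}\Delta\le C\xi .$$
We also have $|p_j-p_1|\le q_1$ and $0\le q_j\le q_1$, and likewise for the primed statistics. Therefore
$$\Delta\le2q_1+C\xi .$$
Use the first bound when $q_1>\xi^{1/r}$ and the second otherwise. In both cases $\Delta\le C\xi^{1/r}$. Thus, for every $l$, the sorted versions of $Mx_l$ and $\widehat Mx_l$ are entrywise within $C\xi^{1/r}$.

**Recovering the Rows.** By compactness, there is $\mu>0$ such that each $v\in\mathbb R^k$ has $|v^\top x_l|<\mu\|v\|_2$ for at most $k-1$ indices $l$. There are $d^2$ differences $m_i-\widehat m_j$, and $D>d^2(k-1)$. Hence some $l$ satisfies
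$$|(m_i-\widehat m_j)^\top x_l|\ge\mu\|m_i-\widehat m_j\|_2\quad\text{for all }i,j.$$
Matching the rows in their sorted order along $x_l$ gives $\mathrm{dist}(M,\widehat M)\le C\xi^{1/r}$. Take $\xi$ to be a small constant multiple of $\varepsilon^r$. ∎

### Proof of Theorem 3

**Compliance.** Symmetry and the limit at the origin are immediate. If $\delta\ge0$ and $\delta\ne0$, then $h_\succ>0$ and $h_\parallel=h_\succ+\beta<h_\succ$. This gives the second desideratum and the limit along $\mathbf 1$. Along a mixed-sign vector of $\{-1,1\}^d$, the score $h_\parallel$ has slope $1$, while the others have slope at most $1-2/d$.

**Average Error.** We use the standard likelihood argument (see, e.g., Zhang, 2006). Write $f_M=f(c\,|\,Mx)$ and
$$H^2(M')=\tfrac12\,\mathbb E_Q\sum_c\big(\sqrt{f_{M'}}-\sqrt{f_M}\big)^2,\qquad\iota=1+dk\log(3N)+\log(1/\eta).$$
Let $\mathcal N\subset\mathcal M$ be a $(1/N)$-net in the largest row norm, with $|\mathcal N|\le(3N)^{dk}$.

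For fixed $M'$, the square root of the sample likelihood ratio has mean $(1-H^2(M'))^N\le e^{-NH^2(M')}$. By Markov's inequality and a union bound, with probability at least $1-\eta$,
$$NH^2(M')\le\frac12\sum_{\text{samples}}\log\frac{f_M}{f_{M'}}+\log\frac{|\mathcal N|}{\eta}\qquad\text{for all }M'\in\mathcal N .$$
Let $\widetilde M\in\mathcal N$ be nearest to $\widehat M$. The log-probabilities are $2$-Lipschitz in $\delta$ for the sup norm, and $\widehat M$ maximizes the likelihood. So for $M'=\widetilde M$ the sum is at most $2$, and $H^2(\widetilde M)\le\iota/N$.

Let $F=V_{\widetilde M}-V_M$. For $p,p'\ge\omega$, we have $|\log p-\log p'|\le2|\sqrt p-\sqrt{p'}|/\sqrt\omega$. Together with (1), this gives $\mathbb E_QF^2\le4d^2H^2(\widetilde M)/\omega$. By coverage,
$$\mathbb E_{\mathcal U}F^2\le\frac{4d^2\iota}{\lambda\omega N}.\tag{4}$$

**Uniform Error.** The even and odd parts of $F$ are orthogonal under $\mathcal U$, so each satisfies (4). Put $A=\varepsilon/30$, so that $A^3=d^4k\iota/(\lambda\omega N)$.

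The even part is $\frac12\sum_i(|\widetilde m_i^\top x|-|m_i^\top x|)$. Lemma 1, with $n=2d$ and $L=d$, bounds its supremum on $\mathbb B$ by $1536^{1/3}A\le12A$.

The odd part is a linear function $v^\top x$ with $\|v\|_2\le d$ and mean square $\|v\|_2^2/k$. Hence $\|v\|_2^3\le4A^3$, and $\|v\|_2\le2A$.

Finally, $|V_{\widehat M}-V_{\widetilde M}|\le d/N\le A$ on $\mathbb B$, since $\lambda,\omega\le1$. Summing the three bounds,
$$\sup_{x\in\mathbb B}|V_{\widehat M}(x)-V_M(x)|\le15A=\varepsilon/2.\tag{5}$$
Since $\mathbf 1^\top Mx=V_M(-x)-V_M(x)$, we also have $|\mathbf 1^\top(\widehat M-M)x|\le\varepsilon$ on $\mathbb B$.

**From Shortfall to Front.** Fix an MDP and a policy $\pi_0$. Let $\psi_0=\psi(\pi_0)$ and $\psi^\dagger=\psi(\pi^\dagger(\pi_0))$. By (2) and (5), $V_M(\psi^\dagger-\psi_0)\le\varepsilon$. Therefore $M(\psi^\dagger-\psi_0)\ge-\varepsilon\mathbf 1$, which is coverage.

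Suppose that some policy has expected features $\psi'$ with $M(\psi'-\psi^\dagger)>\varepsilon\mathbf 1$. Then $M(\psi'-\psi_0)>0$, so $V_M(\psi'-\psi_0)=0$. By (5), this policy is feasible in (2). But
$$\mathbf 1^\top\widehat M(\psi'-\psi^\dagger)>d\varepsilon-\varepsilon\ge0,$$
which contradicts the choice of $\psi^\dagger$. This proves optimality. ∎

### Proof of Theorem 4

We construct two nearly rank-one rewards with incompatible fronts, whose labels differ mainly on a thin slab of directions. Below, $C$ denotes constants depending only on $f$.

In case (i), subtract $(g_\succ+g_\prec)/2$ from all scores and write $g=(g_\succ,g_\sim,g_\parallel)$. Then $f$ is a Lipschitz function of $g$, and symmetry reads
$$g(-\delta)=Jg(\delta),\qquad J=\mathrm{diag}(-1,1,1).\tag{6}$$
In case (ii), write $\Phi(\sigma,\delta)=f(\cdot\,|\,\sigma\delta)$ and $m=\lceil d/3\rceil$.

**Choice of Four Vectors.** First let $d\ge4$. In case (i), let $U$ be an open set of mixed-sign vectors inside a chamber, and let $\Gamma=g$. In case (ii), let $\Gamma=(\partial_\sigma^j\Phi(0,\cdot))_{1\le j<m}$. The map $\Gamma$ takes values in a space of dimension $3$ or $3(m-1)$, respectively, which is less than $d$. Its components are positively homogeneous of positive degree.

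We claim that there are $a\in U$ and $\kappa\in\ker D\Gamma(a)$ that are linearly independent. This is clear if $\Gamma$ vanishes on $U$. Otherwise, choose $a$ with $\Gamma(a)\ne0$. Euler's identity gives $D\Gamma(a)a\ne0$, so any nonzero kernel vector works.

Since $a$ has mixed signs, the positive vectors orthogonal to $a$ form a nonempty open subset of $a^\perp$. Choose such a vector $w$ with $w^\top\kappa\ne0$. Choose $b>0$ outside $\mathrm{span}(a,\kappa)$, and set
$$a'=a,\qquad b'=b-\frac{w^\top b}{w^\top\kappa}\,\kappa .$$
Then $a'$ and $b'$ are linearly independent, and both are orthogonal to $w>0$. In case (i), Taylor's theorem gives
$$g(a+tb)-g(a'+tb')=O(t^2)\quad\text{as }t\to0.\tag{7}$$

For $d=3$, Lemma 2 gives $a,a',b,b'$ satisfying (7), with $b>0$ and some $b_j'<0$.

Scaling the four vectors and $U$ by a small constant preserves all these properties. We may thus assume that their entries lie in $[-1/2,1/2]$.

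**The Two Rewards.** Let $v=e_1\cos\theta+e_2\sin\theta$ and $u=-e_1\sin\theta+e_2\cos\theta$. For $s,\rho\in(0,1]$, define
$$M=s(av^\top+\rho\,bu^\top),\qquad M'=s(a'v^\top+\rho\,b'u^\top).$$
Both lie in $\mathcal M$. We impose $s\rho=C_0\varepsilon$, where $C_0$ is a large constant. For a vector of $\mathbb R^k$, let $y$ and $z$ denote its coordinates along $v$ and $u$.

**The Fronts Are Incompatible.** Suppose that $\widehat\Pi$ is an $\varepsilon$-front for both rewards. We use one-step MDPs in which each action is its own feature vector.

For $d\ge4$, the action set is $\frac12\mathbb B$. Coverage of the action $0$ under $M'$ gives a policy in $\widehat\Pi$ whose expected features $\psi$ satisfy $M'\psi\ge-\varepsilon\mathbf 1$. Since $w>0$ and $w^\top M'\psi=0$, we get $\|M'\psi\|_2\le C\varepsilon$. Linear independence of $a'$ and $b'$ gives $s|y|+s\rho|z|\le C\varepsilon$. For large $C_0$, it follows that $|y|,|z|\le1/8$. The action $\psi'=yv+u/4$ then satisfies
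$$M(\psi'-\psi)\ge s\rho\,b/8>\varepsilon\mathbf 1,$$
which contradicts optimality under $M$.

For $d=3$, the action set is $\{x:|y|,\,|z|,\,\|x-yv-zu\|_2\le1/4\}$. It contains $\frac14\mathbb B$ and has diameter less than $1$. Objective $j$ of $M'$ is maximized by an action with $z=-1/4$. A policy in $\widehat\Pi$ that covers this action has expected features $\psi$ with $s\rho|b_j'|(z+1/4)\le\varepsilon$. For large $C_0$, this gives $z\le0$. Then $\psi+u/4$ is an action, and it improves on $\psi$ under $M$ by $s\rho\,b/4>\varepsilon\mathbf 1$. This is again a contradiction.

**The Labels Are Close.** We claim that, for $x\in\mathbb B$ with $(y,z)\ne0$,
$$\|f(\cdot\,|\,Mx)-f(\cdot\,|\,M'x)\|_2\le Cs\rho\min\{1,\rho|z/y|\}+Cs^m\rho,\tag{8}$$
where the last term is absent in case (i). If $y=z=0$, the left side vanishes.

Fix a small constant $t_0\in(0,1)$. If $\rho|z|\ge t_0|y|$, both $Mx$ and $M'x$ have norm at most $Cs\rho$, and Lipschitz continuity gives (8).

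Otherwise, by symmetry we may assume $y>0$. With $t=\rho z/y$, we have $|t|<t_0$, $Mx=sy(a+tb)$, and $M'x=sy(a'+tb')$.

- In case (i), homogeneity and (7) bound the left side of (8) by $Csyt^2$.
- In case (ii), $\Phi(0,\cdot)$ is constant, so $D_\delta^2\Phi(\sigma,\cdot)=O(\sigma)$ near $a$. The choice of $\kappa$ gives $D_\delta\Phi(\sigma,a)\kappa=O(\sigma^m)$. Expanding in $t$ with $\sigma=sy$ gives the bound $Csyt^2+C(sy)^m|t|$.

In both cases, (8) follows.

Now draw $\theta$ uniformly. For each fixed $x$ with $(x_1,x_2)\ne0$, the ratio $z/y$ is standard Cauchy. Hence
$$\mathbb E_\theta\min\{1,\rho^2z^2/y^2\}\le\frac2\pi\Big(\int_0^{1/\rho}\rho^2\,dt+\int_{1/\rho}^\infty t^{-2}\,dt\Big)=\frac{4\rho}{\pi}.$$
The KL divergence between two label laws is at most their squared Euclidean distance divided by $\omega$. By Fubini's theorem, for every $Q$ some $\theta$ makes the divergence per comparison at most
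$$C\big(s^2\rho^3+s^{2m}\rho^2\big),$$
again without the last term in case (i).

In case (i), take $s=1$, which gives $C\varepsilon^3$. In case (ii), take $\rho=s^{2m-2}$, so that $s^{2m-1}=C_0\varepsilon$. This gives $Cs^{6m-4}\le C\varepsilon^{3-1/(2m-1)}$. The two-point method completes the proof. ∎

## Appendix C: Auxiliary Lemmas

**Lemma 1 (Uniform Bound for Sums of Ridge Functions).** *Let $F(x)=\sum_{i=1}^nc_i|v_i^\top x|$, where the $v_i\in\mathbb R^k$ are unit vectors and $\sum_i|c_i|\le L$. Then*
$$\sup_{x\in\mathbb B}|F(x)|^3\le64\,(k+2)\,nL\;\mathbb E_{\mathcal U}F^2 .$$

*Proof.* We use the Fourier convention $G(x)=\int\widehat G(\xi)e^{\mathrm i\xi^\top x}d\xi$, and write $|\cdot|$ for volume. Let $B=\sqrt k\,\mathbb B$, and define the radial function $\chi$ by
$$\widehat\chi(\xi)=\frac{k+2}{2|B|}\max\Big\{0,\,1-\frac{\|\xi\|_2^2}{k}\Big\}.$$
Since $\int_B\|\xi\|_2^2\,d\xi=|B|k^2/(k+2)$, the function $\widehat\chi$ is a probability density and $\int\|\nabla\widehat\chi\|_2^2=(k+2)/|B|$. For $x\in\mathbb B$,
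$$\chi(x)\ge1-\frac12\int(\xi^\top x)^2\,\widehat\chi(\xi)\,d\xi\ge\frac12 .$$
Let $G=\chi F$. Homogeneity of $F$, polar coordinates, and Plancherel's theorem give
$$\|\widehat G\|_{L^2}^2=\mathbb E_{\mathcal U}F^2\cdot(2\pi)^{-k}\int\|x\|_2^2\,\chi(x)^2\,dx=\frac{k+2}{|B|}\,\mathbb E_{\mathcal U}F^2.\tag{9}$$

For $T>0$, split the identity $|s|=\frac2\pi\int_0^\infty(1-\cos ts)\,t^{-2}dt$ as
$$|s|=\Big(\frac2{\pi T}+\frac2\pi\int_0^T\frac{1-\cos ts}{t^2}\,dt\Big)-\frac2\pi\int_T^\infty\frac{\cos ts}{t^2}\,dt .$$
Applying this to each $s=v_i^\top x$ splits $G$ as $G_1+G_2$.

The transform of $\chi(x)\cos(tv_i^\top x)$ is a probability density supported on $\pm tv_i+B$. Therefore $\|\widehat G_2\|_{L^1}\le2L/(\pi T)$, and $\widehat G_1$ vanishes outside
$$\Omega=\bigcup_{i=1}^n\big([-T,T]v_i+B\big).$$
To justify the latter at $t=0$, truncate the integral there. The truncations converge in $L^2$ by dominated convergence, because $\|x\|_2\chi(x)$ is square integrable.

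Let $B'$ be a central hyperplane section of $B$, measured in dimension $k-1$. Then $|B'|/|B|=1/2$ for $k=1$. For $k\ge2$,
$$\frac{|B'|}{|B|}=\frac{\Gamma(k/2+1)}{\sqrt{\pi k}\;\Gamma((k+1)/2)}\le\sqrt{\frac{k+1}{2\pi k}}\le\frac12,$$
where $\Gamma$ is the gamma function. Thus $|\Omega|\le n(|B|+2T|B'|)\le n(1+T)|B|$.

Let $S=\sup_{\mathbb B}|F|\le L$, and assume $S>0$. Use Cauchy-Schwarz and (9) on $\Omega$, and $\widehat G=\widehat G_2$ outside $\Omega$. This gives
$$\frac S2\le\|\widehat G\|_{L^1}\le\sqrt{n(1+T)(k+2)\,\mathbb E_{\mathcal U}F^2}+\frac{2L}{\pi T}.$$
Take $T=8L/(\pi S)$. The last term equals $S/4$, and $1+T\le4L/S$. Rearranging proves the lemma. ∎

**Lemma 2 (Confusable Directions for $d=3$).** *Let $g:\mathbb R^3\to\mathbb R^3$ be the normalized score map of a symmetric, piecewise smooth BT-type model, as in (6). There are $a,a',b,b'\in\mathbb R^3$ satisfying (7) such that $b>0$ and $b'$ has a negative entry.*

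*Proof.* Suppose that $Dg(a)$ has a nonzero kernel vector $\kappa$ at some chamber point $a$. Take $a'=a$, $b=\mathbf 1$, and $b'=\mathbf 1+c\kappa$, with $c\in\mathbb R$ chosen to make an entry negative. We may therefore assume that $Dg$ is invertible in every chamber.

It now suffices to find chamber points with $g(a)=g(a')$ such that $T=Dg(a')^{-1}Dg(a)$ or its inverse has negative trace. Indeed, after exchanging the points if necessary, $T$ has a negative entry. Then $b'=Tb$ has a negative entry for some $b>0$, and (7) holds by Taylor's theorem.

**A Zero Inside a Chamber.** Suppose that $g_\succ(a)=0$ at a chamber point, and take $a'=-a$. By (6), $g(a')=g(a)$ and $Dg(a')=-J\,Dg(a)$. Hence $T$ is similar to $-J$, whose trace is $-1$.

**No Such Zero.** Otherwise, $g_\succ$ has a constant strict sign on each chamber, and both signs occur. So there are chambers $C_+$ and $C_-$ that share a facet, with $g_\succ>0$ on $C_+$ and $g_\succ<0$ on $C_-$. Let $H$ be the plane of this facet, and let $a_0$ be in its relative interior. Let $D_\pm$ be the derivatives at $a_0$ of the two smooth extensions of $g$. Since $g_\succ$ vanishes on the facet, $D_+$ and $D_-$ agree on $H$ and map it into $\{0\}\times\mathbb R^2$. There are three cases.

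1. *Some nonzero $\kappa\in H$ has $D_\pm\kappa=0$.* Take $a=a'=a_0$, $b=\mathbf 1$, and $b'=\mathbf 1+c\kappa$ as above. The points $a_0+tb$ and $a_0+tb'$ lie on the same closed side of $H$. Taylor's theorem on that side gives (7).

2. *Both $D_\pm$ are singular but injective on $H$.* Both then have range $\{0\}\times\mathbb R^2$, so $g_\succ(a_0+t\mathbf 1)=O(t^2)$. By (6), we can take $a=-a'=a_0$ and $b=-b'=\mathbf 1$.

3. *One of $D_\pm$ is invertible.* Say it is $D_-$; the other case is the same with signs reversed. Let $\widetilde g$ be the extension of $g$ from the chamber $-C_-$. At $-a_0$, it has value $g(a_0)$ and invertible derivative $-JD_-$. By the inverse function theorem, each $a\in C_+$ near $a_0$ has a point $a'$ near $-a_0$ with $\widetilde g(a')=g(a)$.

   Near $-a_0$, the first component of $\widetilde g$ vanishes on $H$ and has nonzero gradient, so it is positive exactly on the side of $-C_-$. Hence $a'\in-C_-$ and $g(a')=g(a)$.

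   As $a\to a_0$, the matrix $T$ tends to $(-JD_-)^{-1}D_+$, which equals $-I$ on $H$. This limit has eigenvalues $-1,-1,\mu$ for some real $\mu$. If $\mu<2$, the trace of $T$ is eventually negative. If $\mu\ge2$, the trace of $T^{-1}$ tends to $-2+1/\mu<0$. ∎
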